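# Task-level Private Meta Learning Beyond Littlestone Classes: The $n^{-3/4}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a new task can gain from earlier tasks that are protected by task-level differential privacy. For convex Lipschitz losses on a bounded finite-dimensional domain, Zhou and Bassily showed that the cost of privacy vanishes as the number of tasks grows. We show that a cost remains in distribution-free binary classification with label noise, and we determine it for the standard parametric classes.

Suppose there are $K$ training tasks and each task has $n$ examples. For every class of infinite Littlestone dimension, every $(\epsilon,\delta)$-private meta learner with $\delta\le c_0/(n^2K)$ has worst-case excess transfer risk $\Omega(n^{-3/4})$. This holds for every $K$, even when all tasks are identical. We match the bound up to a factor $O(\sqrt{\log n})$ for every class definable in an o-minimal structure, including halfspaces and ReLU or sigmoid networks of fixed architecture. Private meta learning therefore beats the $n^{-1/2}$ rate of local training on classes that are not privately learnable at all. For heterogeneous tasks, the optimal rate for these classes is $\sqrt{(V^2+\Gamma+n^{-1/2})/n}$ up to the same factor, where $V$ measures the spread of the optimal classifiers and $\Gamma$ the spread of the feature distributions. Our algorithm has $\delta=0$ and uses polynomially many tasks, with constants and degree depending on the class. It is not computationally efficient. Finally, we construct a class of VC dimension at most two on which no number of identical private tasks improves on $n^{-1/2}$.

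## 1 Introduction

A meta learner uses datasets from many tasks to produce a *base learner*, which a new task then runs on its own small dataset. Task-level differential privacy (DP) requires that the base learner reveal little about the entire dataset of any training task. The two stages are asymmetric. The training data are plentiful but protected. The data of the new task are scarce but can be used freely, since the adapted model stays with their owner.

Zhou and Bassily [1] analyzed this setting for $L$-Lipschitz convex losses on a domain of diameter $M$ in $\mathbb R^d$. With $K$ tasks of $n$ examples each, they obtained excess transfer risk
$$O\left(\frac{LV}{\sqrt n}+ML\Big(\frac1{\sqrt K}+\frac{\sqrt{d\log(1/\delta)}}{\epsilon K}\Big)\right),$$
where $V$ measures the spread of the task optima. This bound carries two messages. Private meta learning beats local training when the tasks are similar, and privacy is free when there are enough tasks.

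It is not clear that either message holds for classification, the main application of meta learning and the subject of the Omniglot experiments in [1]. Any class that can threshold a real feature has infinite Littlestone dimension, so it cannot be learned privately from any finite number of examples [2]. The meta learner thus cannot publish a good initial classifier. It could still publish something that becomes useful once combined with the new task's data. For identical tasks and unlimited $K$, the best bounds we know of on the resulting excess risk are $O(n^{-1/2})$, from local training, and $\Omega(1/n)$, from learning with public data [3].

We show that for the standard classes the answer is neither of these. Our contributions are as follows. The lower bounds assume $\delta\le c_0/(n^2K)$ for a universal constant $c_0$.

- We give a task-level $(\epsilon,0)$-DP meta learner for every class definable in an o-minimal structure. With polynomially many tasks, its excess transfer risk is
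$$O\Big(\sqrt{(V^2+\Gamma+n^{-1/2})\log n\,/\,n}\Big),$$
where $\Gamma$ is the average total variation distance of the feature distributions from a common one (Theorem 8). The algorithm publishes a finite *name* for a classifier, which the new task decodes using its own unlabeled examples.

- We prove the same bound without the logarithm as a lower bound, for every class of infinite Littlestone dimension, every $K$ and every finite $\epsilon$ (Theorem 11). Without privacy, the risk tends to at most $\tilde O(V/\sqrt n+1/n)$ whatever $\Gamma$ is. Privacy thus acts as an additional task dissimilarity of $\sqrt\Gamma+n^{-1/4}$ that no number of tasks removes.

- We show that finite VC dimension does not suffice for the upper bound. For a class of paths in layered expanders, the risk is $\Omega(n^{-1/2})$ for every $K$, even with identical tasks (Theorem 13).

The table gives the worst-case excess risk for identical tasks, unlimited $K$ and a fixed class of finite VC dimension.

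| Setting | Excess risk | Source |
|---|---|---|
| Local training | $O(n^{-1/2})$ | classical |
| Meta learning without privacy | $0$ | classical |
| Private, finite Littlestone dimension | $0$ | [4, 5] |
| Private, definable, infinite Littlestone dimension | $\tilde\Theta(n^{-3/4})$ | Theorems 8, 11 |
| Private, paths in expanders | $\Theta(n^{-1/2})$ | Theorem 13 |

These results are information-theoretic. The constants in the upper bound depend on the class and can be very large. As in [2], the hard distributions depend on the learner and on $K$, and they need very large domains. On a fixed finite domain the barrier disappears for large enough $K$.

**Related work:** Li et al. [6] studied meta learning with record-level privacy, and [1] gave task-level guarantees. Both treat convex losses, and in both the privacy term tends to zero with $K$. Aliakbarpour et al. [7] compare privacy models for multitask and meta learning and separate them using fingerprinting arguments. Our lower bounds hold for every number of tasks, and they apply even under record-level privacy.

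The closest line of work is private learning with public examples [3, 8]. There the learner sees the $n$ unprotected examples *before* it uses the private data, and excess risk $\tilde O(1/n)$ is attainable for every VC class. Alon, Bassily and Moran [3] prove an $\Omega(1/n)$ lower bound when the Littlestone dimension is infinite. In meta learning the unprotected examples arrive *after* the private release. Our results show that this order changes the exponent. They also show that the exponent is no longer determined by whether the VC and Littlestone dimensions are finite.

For total binary classes, private learnability is equivalent to finite Littlestone dimension [2, 4]. The equivalence fails for list learning [9], and a recent random graph construction refutes it for multiclass and partial concept classes [10]. Those results concern whether learning is possible. Theorem 13 distinguishes between total binary classes that are all privately unlearnable.

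Several of our tools are borrowed. Regularizing towards a learned center follows [1, 11], and we analyze it with the offset symmetrization of [12]. Our decoder is a minimum distance estimator in the style of Yatracos [13]. The Ramsey step in our lower bounds comes from [2]. We extend it to outputs that are evaluated on a whole new dataset, and we combine it with Hilbert's inequality, the classical tool for bounding factorizations of triangular matrices.

## 2 Preliminaries

**Distributional setup:** Let $\mathcal H$ be a nonempty class of functions $\mathcal X\to\{0,1\}$. A task $\mu$ is a distribution on $\mathcal X\times\{0,1\}$, with feature marginal $P_\mu$. Its risk is $R_\mu(h)=\Pr_\mu[h(x)\ne y]$, and $R_Z$ is the empirical risk on a dataset $Z$. An environment $\rho$ is a distribution over tasks. The training data are $\bar Z=(Z_1,\dots,Z_K)$, where independently $\mu_k\sim\rho$ and $Z_k\sim\mu_k^n$.

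We write $P[f]$ for the mean of $f$ under $P$, and set
$$d_P(h,g)=P[\,|h-g|\,],\qquad \|P-Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|P[f]-Q[f]|.$$
The empirical disagreement on $Z$ is $d_Z$.

**Meta learning:** A meta learner $\mathcal M$ maps $\bar Z$ to a base learner $A$, which maps a dataset of size $n$ to a classifier. Both may be randomized, and the classifier need not lie in $\mathcal H$. The excess transfer risk is
$$\Delta\mathcal E_n(\mathcal M;\rho)=\mathbf E\Big[R_\mu(A(Z))-\inf_{h\in\mathcal H}R_\mu(h)\Big],$$
where $A=\mathcal M(\bar Z)$, and $\mu\sim\rho$ and $Z\sim\mu^n$ are drawn afresh.

**Task similarity metric:** For $V,\Gamma\in[0,1]$, let $\mathcal P(V,\Gamma)$ be the set of environments for which there are a center $\bar h\in\mathcal H$, a distribution $P$ on $\mathcal X$, and minimizers $h_\mu\in\arg\min_{\mathcal H}R_\mu$ with
$$\mathbf E_{\mu\sim\rho}\,d_{P_\mu}(h_\mu,\bar h)\le V^2,\qquad \mathbf E_{\mu\sim\rho}\,\mathrm{TV}(P_\mu,P)\le\Gamma.\tag{1}$$
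Disagreement is a squared $L^2$ distance, so $V$ is the counterpart of the similarity measure in [1].

**Task-level differential privacy** [1, 14]: The meta learner is $(\epsilon,\delta)$-private if
$$\Pr[\mathcal M(\bar Z)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(\bar Z')\in\mathcal O]+\delta$$
for every event $\mathcal O$ and all $\bar Z,\bar Z'$ that differ in one task's dataset.

Our upper bound covers the following classes.

**Assumption 1.** *(Definable class) $\mathcal X=\mathbb R^d$ and $\mathcal H=\{x\mapsto\mathbf 1[(x,\theta)\in S]:\theta\in\Theta\}$, where $S$ and $\Theta$ are definable in an o-minimal expansion of the real field.*

O-minimality means that every definable subset of $\mathbb R$ is a finite union of points and intervals [15]. By Wilkie's theorem [16], the assumption covers any class given by a fixed formula built from arithmetic, comparisons and the exponential function. Examples are halfspaces, polynomial thresholds of fixed degree, decision trees of fixed size, and networks of fixed architecture with ReLU, sigmoid or softmax units. No margin or norm bound is needed.

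**Proposition 2.** *(Known facts)*

1. *[17, 18] Let $\mathcal F$ have finite VC dimension $v$. It induces at most $(n+1)^v$ labelings of $n$ points. For a constant $C$ depending on $v$, it has an $\eta$-net in $d_P$ of size at most $\eta^{-C}$, for all $P$ and $\eta\le1/2$. The empirical measure $Q$ of $n$ draws from $P$ satisfies $\mathbf E\|P-Q\|_{\mathcal F}\le C/\sqrt n$. Finite unions and fixed Boolean combinations of such classes have finite VC dimension.*
2. *[15, 19] A definable class has finite VC dimension. In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded.*
3. *(Shelah, Hodges; see [2]) If $\mathcal H$ has infinite Littlestone dimension, then for every $N$ there are $x_1,\dots,x_N\in\mathcal X$ and $h_1,\dots,h_N\in\mathcal H$ with $h_j(x_i)=\mathbf 1[i\ge j]$.*

We adopt the usual measurability conventions of VC theory. Each empirical objective below takes finitely many values, and ties are broken by a fixed measurable rule. Under Assumption 1, definable choice [15] provides such a rule.

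## 3 Learning with a Named Center

**Base learner:** Given a center $g$ and a parameter $\lambda\in(0,1]$, let
$$\hat h_{g,\lambda}(Z)\in\arg\min_{h\in\mathcal H}\;R_Z(h)+\lambda\,d_Z(h,g).\tag{2}$$
The choice depends on $g$ only through its values on $Z$.

**Lemma 3.** *Let $\mathcal H$ have VC dimension $v$. For fixed $g,h\in\mathcal H$ and $Z\sim\mu^n$,*
$$\mathbf E R_\mu(\hat h_{g,\lambda}(Z))\le R_\mu(h)+\lambda\,d_{P_\mu}(h,g)+\frac{9v\ln(n+1)}{2\lambda n}.$$

The proof is in Appendix A. A center at distance $r$ from the optimum gives excess risk about $\sqrt{r/n}$. To reach $n^{-3/4}$, we need to convey a center to accuracy $n^{-1/2}$.

### 3.1 Naming a classifier

Consider thresholds on the line. A private algorithm cannot publish the location of a good threshold. It can publish the threshold's *quantile*, since about $\sqrt n$ possible values suffice. The new task then locates that quantile in its own sample, with error about $n^{-1/2}$. The following definition extracts what makes this work.

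**Definition 4.** *(Nameable class) A class $\mathcal H$ of finite VC dimension is nameable if there are a constant $C$ and a class $\mathcal F$ of finite VC dimension with the following property. For every $\eta\in(0,1/2]$ there is a set $\mathcal N$ of maps from empirical measures on $\mathcal X$ to $\mathcal H$, with $\ln|\mathcal N|\le\eta^{-C}$, such that for every distribution $P$ and every $h\in\mathcal H$, some $m\in\mathcal N$ satisfies*
$$d_P(m(Q),h)\le C\big(\eta+\|P-Q\|_{\mathcal F}\big)\quad\text{for all }Q.$$

We call $m$ a *name* of $h$. The finite set $\mathcal N$ does not depend on $P$, which is what will let us select from it privately.

**Theorem 5.** *(Naming) Every class satisfying Assumption 1 is nameable.*

Two thresholds are nested, so they are close whenever their masses are close. General classifiers are not nested, but a simpler classifier may split the domain into two parts on each of which they are. We say that $\mathcal G$ *compares* $\mathcal H$ if for all $h,h'\in\mathcal H$ there is $g\in\mathcal G$ with
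$$|h-h'|=(h-h')(2g-1).\tag{3}$$
For example, vertical halfplanes and the two constant functions compare the regions above lines in the plane.

**Lemma 6.** *If $\mathcal H$ has finite VC dimension and a nameable class $\mathcal G$ compares $\mathcal H$, then $\mathcal H$ is nameable.*

*Proof.* Let $C_{\mathcal G},\mathcal F_{\mathcal G},\mathcal N_{\mathcal G}$ be given by Definition 4, and put
$$\mathcal F=\mathcal F_{\mathcal G}\cup\mathcal H\cup\{hg:h\in\mathcal H,\ g\in\mathcal G\}.$$
Let $N=\eta^{-O(1)}$ bound the size of an $\eta$-net of $\mathcal G$ under every distribution. Each list $(m_j,a_j)_{j\le N}$, with $m_j\in\mathcal N_{\mathcal G}$ and $a_j\in\eta\mathbb Z\cap[-1,1]$, defines a map
$$m(Q)\in\arg\min_{h'\in\mathcal H}\ \max_{j\le N}\big|Q[h'(2m_j(Q)-1)]-a_j\big|.$$
Let $\mathcal N$ be the set of these maps. Then $\ln|\mathcal N|\le N(\ln|\mathcal N_{\mathcal G}|+\ln(3/\eta))\le\eta^{-O(1)}$.

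Fix $P$ and $h$. Choose an $\eta$-net $g_1,\dots,g_N$ of $\mathcal G$ in $d_P$. Let $m_j$ be a name of $g_j$, and let $a_j$ be within $\eta$ of $P[h(2g_j-1)]$. Given $Q$, write $\xi=\|P-Q\|_{\mathcal F}$ and $\kappa=3\xi+2C_{\mathcal G}(\eta+\xi)$. Replacing first $Q$ by $P$ and then $m_j(Q)$ by $g_j$ gives
$$\big|Q[h'(2m_j(Q)-1)]-P[h'(2g_j-1)]\big|\le\kappa\quad\text{for all }h'\in\mathcal H\text{ and all }j.$$
The objective is therefore at most $\kappa+\eta$ at $h$, and hence also at $\hat h=m(Q)$. It follows that $|P[(h-\hat h)(2g_j-1)]|\le2\kappa+2\eta$ for all $j$.

Take $g$ satisfying (3) for the pair $h,\hat h$. Some $g_j$ is within $\eta$ of $g$, so
$$d_P(h,\hat h)=P[(h-\hat h)(2g-1)]\le2\kappa+4\eta=O(\eta+\xi).\qquad\square$$

Theorem 5 follows by induction on the feature dimension. A definable classifier is built from thresholds in its last coordinate, and these are compared by a definable class on the other coordinates. The details are in Appendix A.

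## 4 Private Meta Learning by Selecting a Name

Let $n\ge4$ and $n_1=\lfloor(n-1)/2\rfloor$. Take $\mathcal N$ from Definition 4 with $\eta=n^{-1/2}$, and let $\mathcal L=\{2^{-j}:0\le j\le\log_2n\}$. For $(m,\lambda)\in\mathcal N\times\mathcal L$, define the base learner
$$A_{m,\lambda}(Z)=\hat h_{m(Q),\lambda}(Z').$$
Here $Q$ is the empirical measure of the first $n_1$ features of $Z$, and $Z'$ consists of the next $n_1$ examples. The last example is unused, so a training task can use it for validation.

---

**Algorithm 1:** $\mathcal M_{\text{name}}$: private meta learning with named centers

**input:** datasets $Z_1,\dots,Z_K$ and privacy parameter $\epsilon$.

1. For every $(m,\lambda)\in\mathcal N\times\mathcal L$, each task $k$ tells the trusted server whether $A_{m,\lambda}(Z_k)$ misclassifies the last example of $Z_k$.
2. The server computes the total number of mistakes $s(m,\lambda)$.
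3. The server samples $(\hat m,\hat\lambda)$ with probability proportional to $\exp(-\epsilon\,s(m,\lambda)/2)$.

**output:** $A_{\hat m,\hat\lambda}$

---

**Theorem 7.** *(Privacy guarantee) Algorithm 1 is task-level $(\epsilon,0)$-private.*

*Proof.* The candidate set is independent of the data, and replacing one task changes each score by at most one. Step 3 is therefore the exponential mechanism [20]. $\square$

**Theorem 8.** *(Transfer risk) Let $\mathcal H$ be nameable, as it is under Assumption 1. There is a constant $C$, depending only on $\mathcal H$, such that for all $n\ge4$, $K\ge1$, $\epsilon>0$ and $\rho\in\mathcal P(V,\Gamma)$,*
$$\Delta\mathcal E_n(\mathcal M_{\text{name}};\rho)\le C\sqrt{\frac{(V^2+\Gamma+n^{-1/2})\ln n}{n}}+n^C\Big(\frac1{\sqrt K}+\frac1{\epsilon K}\Big).$$

The proof is in Appendix A. The first term dominates once $K\ge n^{2C+2}\max\{1,1/\epsilon\}$. The algorithm needs no knowledge of $V$ or $\Gamma$.

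For comparison, a non-private meta learner can publish the center itself.

**Proposition 9.** *(Non-private baseline) For every class of finite VC dimension and $n\ge4$, there is a non-private meta learner whose excess transfer risk on $\mathcal P(V,1)$ is*
$$O\Big(V\sqrt{\ln n/n}+\ln n/n+\sqrt{\ln(Kn)/K}\Big).$$

## 5 The Barrier for Classes of Infinite Littlestone Dimension

We now show that the terms $\Gamma$ and $n^{-1/2}$ in Theorem 8 are necessary. On a suitable ordered set, a privately produced base learner can use the order of the training examples among themselves, and the order of the new examples among themselves. It cannot use how the two samples interleave.

In the next lemma, $I$ lists the positions of the training examples and $J$ those of the new examples. A *private system* on $[N]$ consists of probability measures $(Q_I)_{I\in[N]^a}$ and measurable $[0,1]$-valued functions $(v_J)_{J\in[N]^b}$ on a common space, such that
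$$Q_I(\mathcal O)\le e^\epsilon Q_{I'}(\mathcal O)+\delta$$
for all events $\mathcal O$ whenever $I,I'$ differ in one coordinate. The *order type* of a tuple with distinct entries is its vector of ranks.

**Lemma 10.** *(Interleaving) For all positive integers $a,b,t,p$, all $\epsilon<\infty$ and all $\tau>0$, there is $N$ with the following property. For any $p$ private systems on $[N]$, there is $T\subseteq[N]$ of size $t$ such that, in each system,*
$$\big|Q_I[v_J]-Q_{I'}[v_{J'}]\big|\le ab\delta+\tau$$
*whenever $(I,J)$ and $(I',J')$ each consist of $a+b$ distinct elements of $T$, the tuples $I,I'$ have the same order type, and the tuples $J,J'$ have the same order type.*

*Proof.* Put $\tau'=\tau/(2ab+1)$, and choose $\ell\ge3$ with $\pi e^\epsilon/(\ln\ell-1)\le\tau'$. Color each $(a+b)$-subset of $[N]$ by the integers $\lfloor Q_I[v_J]/\tau'\rfloor$, listed over all systems and all arrangements of the subset as $(I,J)$. The number of colors does not depend on $N$. By Ramsey's theorem, for large $N$ there is a homogeneous set $T'$ of size $\max\{t,\ell+a+b\}$.

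Fix one system. On $T'$ we have $Q_I[v_J]\in[\alpha,\alpha+\tau']$, where $\alpha$ depends only on the joint order type of $(I,J)$.

Consider two joint order types, with values $\alpha$ and $\alpha'$, that differ by swapping an entry of $I$ with an entry of $J$ adjacent to it in the order. Place all other entries in $T'$ so that the gap containing these two has $\ell$ available positions. Let $Q_i$ be the measure with the moving entry of $I$ at position $i$. Let $v_j$ be the function with the moving entry of $J$ at position $j$.

Let $f_i$ be the density of the measure $\min\{Q_i,e^\epsilon Q_1\}$ with respect to $Q_1$. Then $0\le f_i\le e^\epsilon$. By privacy this measure has mass at least $1-\delta$, so
$$Q_i[v_j]-\delta\le Q_1[f_iv_j]\le Q_i[v_j].$$
After exchanging the names $\alpha,\alpha'$ if necessary, $Q_1[f_iv_j]-Q_1[f_jv_i]$ is thus within $\delta+\tau'$ of $\alpha-\alpha'$ for all $i<j$.

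Hilbert's inequality [21] states that $|\sum_{i\ne j}y_iz_j/(j-i)|\le\pi\|y\|_2\|z\|_2$ for real vectors $y,z$. Applying it pointwise and integrating gives
$$\Big|\sum_{i<j}\frac{Q_1[f_iv_j]-Q_1[f_jv_i]}{j-i}\Big|\le\pi e^\epsilon\ell.$$
Since $\sum_{i<j}1/(j-i)\ge\ell(\ln\ell-1)$, we obtain $|\alpha-\alpha'|\le\delta+2\tau'$.

Any two interleavings are connected by at most $ab$ such swaps. The total difference is at most $ab(\delta+2\tau')+\tau'=ab\delta+\tau$. Any $t$ elements of $T'$ can serve as $T$. $\square$

**Theorem 11.** *(Lower bound) There are universal constants $c_0,c>0$ and $n_0$ such that the following holds. Let $\mathcal H$ have infinite Littlestone dimension, and let $n\ge n_0$, $K\ge1$, $\epsilon<\infty$ and $\delta\le c_0/(n^2K)$. For all $V,\Gamma\in[0,1]$ and every $(\epsilon,\delta)$-private meta learner $\mathcal M$, some $\rho\in\mathcal P(V,\Gamma)$ satisfies*
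$$\Delta\mathcal E_n(\mathcal M;\rho)\ge c\sqrt{\frac{V^2+\Gamma+n^{-1/2}}{n}}.$$
*When $V=\Gamma=0$, the environment can be taken to be a single task. The statement holds even if $\mathcal M$ protects only individual records.*

The proof is in Appendix B. To see where the exponent comes from, put a threshold at the median and give the labels bias $\gamma$. Ranks locate the threshold to within mass $n^{-1/2}$, and labels locate it to within mass $1/(\gamma^2n)$. At $\gamma\approx n^{-1/4}$ both leave an uncertain region of mass $n^{-1/2}$. Mistakes there cost about $\gamma$ each, which gives $n^{-3/4}$.

Fix $\epsilon\in(0,\infty)$. We define the best risk attainable with unlimited tasks as
$$\mathcal R_n(V,\Gamma)=\inf_{K\ge1}\ \inf_{\mathcal M}\ \sup_{\rho\in\mathcal P(V,\Gamma)}\Delta\mathcal E_n(\mathcal M;\rho),$$
where $\mathcal M$ ranges over $(\epsilon,c_0/(n^2K))$-private meta learners.

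**Corollary 12.** *(Minimax transfer risk) Let Assumption 1 hold and let $n\ge\max\{n_0,4\}$. If $\mathcal H$ has finite Littlestone dimension, then $\mathcal R_n(0,\Gamma)=0$. Otherwise, for all $V,\Gamma\in[0,1]$,*
$$c\sqrt{\frac{V^2+\Gamma+n^{-1/2}}n}\le\mathcal R_n(V,\Gamma)\le C_{\mathcal H}\sqrt{\frac{(V^2+\Gamma+n^{-1/2})\ln n}n}.$$

*Proof.* The second claim combines Theorems 7, 8 and 11. For the first, $V=0$ means that the tasks share a minimizer. The average excess risk of a fixed classifier then equals its excess risk on the mixture of the tasks. Classes of finite Littlestone dimension have private agnostic learners with sample complexity polylogarithmic in $1/\delta$ [4, 5]. Run such a learner on one example per task and let $K\to\infty$. $\square$

**Note:** For $\Gamma=1$, the lower bound is $\Omega(n^{-1/2})$ even when all tasks have the same optimal classifier. For classes of infinite Littlestone dimension, similarity of the optima alone is therefore not enough to improve on the rate of local training under privacy.

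## 6 A Class on Which Private Tasks Do Not Improve the Rate

With unprotected examples available before the private release, every VC class improves on $n^{-1/2}$ [3]. This fails when they arrive afterwards.

**Theorem 13.** *(No improvement) There is a class $\mathcal H^*$ of VC dimension at most two, on a countable domain, with the following property. For all $n,K\ge1$, $\epsilon<\infty$ and $\delta\le c_0/(n^2K)$, every $(\epsilon,\delta)$-private meta learner has excess transfer risk at least $1/(20\sqrt n)$ on some single-task environment.*

The classifiers in $\mathcal H^*$ are indicators of paths through layered expanders. The hard task is supported on two random paths. Its labels lean slightly towards $1$ on one path and towards $0$ on the other. The new task has too few labels to tell which path is which. The meta learner may have enough data to know, but we show that it has no private way to refer to either path. The proof is in Appendix C.

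## 7 Conclusion and Future Work

For definable classes of infinite Littlestone dimension, we determined the value of unlimited task-level private data, up to a class-dependent constant and a factor $\sqrt{\log n}$. With identical tasks, the excess risk falls from $n^{-1/2}$ to about $n^{-3/4}$ and no further. For some other VC classes the rate does not improve at all.

We do not have a combinatorial characterization of the classes that attain $n^{-3/4}$, and we do not know whether exponents strictly between $1/2$ and $3/4$ occur. It is also open whether halfspaces admit an efficient algorithm with this rate and polynomial dependence on the dimension.

# A Proofs of results in Sections 3 and 4

## A.1 Auxiliary lemma

**Lemma 14.** *Finite classes are nameable. If $\mathcal G$ is nameable and $\Pi$ is a coordinate projection, then $\{g\circ\Pi:g\in\mathcal G\}$ is nameable. If $\mathcal H_1,\dots,\mathcal H_k$ are nameable and $\phi:\{0,1\}^k\to\{0,1\}$ is fixed, then every nonempty subclass $\mathcal H$ of*
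$$\mathcal B=\{\phi(h_1,\dots,h_k):h_i\in\mathcal H_i\}$$
*is nameable.*

*Proof.* For a finite class, use constant maps. For a projection, apply the names of $\mathcal G$ to the projected measures.

For the last claim, let $\mathcal F$ contain the test classes of all $\mathcal H_i$ and all functions $|g-g'|$ with $g,g'\in\mathcal B$. Each tuple of names $(m_1,\dots,m_k)$ defines
$$g_Q=\phi(m_1(Q),\dots,m_k(Q)),\qquad m(Q)\in\arg\min_{h'\in\mathcal H}d_Q(h',g_Q).$$
The logarithm of the number of tuples is at most $\eta^{-O(1)}$.

Let $h=\phi(h_1,\dots,h_k)\in\mathcal H$, let $m_i$ name $h_i$, and put $\xi=\|P-Q\|_{\mathcal F}$. A union bound gives $d_P(g_Q,h)=O(\eta+\xi)$. Moreover,
$$d_P(m(Q),g_Q)\le d_Q(h,g_Q)+\xi\le d_P(h,g_Q)+2\xi.$$
The triangle inequality finishes the proof. $\square$

## A.2 Proof of Lemma 3

For $h'\in\mathcal H$, let $f_{h'}(x,y)=\mathbf 1[h'(x)\ne y]-\mathbf 1[g(x)\ne y]$, so that $|f_{h'}|=|h'-g|$. Let $\mu_n$ be the empirical measure of $Z$, and put
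$$D=\sup_{h'\in\mathcal H}\big\{\mu[f_{h'}]-\mu_n[f_{h'}]-\lambda\mu_n[|f_{h'}|]\big\}.$$
The classifier $\hat h$ in (2) minimizes $\mu_n[f_{h'}]+\lambda\mu_n[|f_{h'}|]$. Hence
$$\mu[f_{\hat h}]\le\mu_n[f_h]+\lambda\mu_n[|f_h|]+D.$$
Taking expectations, it remains to bound $\mathbf ED$.

Let $u_{h'}=f_{h'}+\frac\lambda2|f_{h'}|$. The expression inside the supremum equals
$$(\mu-\mu_n)[u_{h'}]-\tfrac\lambda2(\mu+\mu_n)[|f_{h'}|].$$
Introducing a ghost sample and independent uniform signs $\sigma_i$ gives
$$\mathbf ED\le\frac2n\,\mathbf E\sup_{h'}X_{h'},\qquad X_{h'}=\sum_{i=1}^n\Big(\sigma_iu_{h'}(z_i)-\frac\lambda2|f_{h'}(z_i)|\Big).$$
Since $u_{h'}^2\le\frac94|f_{h'}|$, the inequality $\cosh x\le e^{x^2/2}$ gives $\mathbf E_\sigma\exp(\frac{4\lambda}9X_{h'})\le1$. Given $Z$, there are at most $(n+1)^v$ distinct variables $X_{h'}$. Therefore $\mathbf E\sup_{h'}X_{h'}\le\frac9{4\lambda}v\ln(n+1)$. $\square$

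## A.3 Proof of Theorem 5

We induct on $d$, over all definable classes at once. For $d=0$ the domain is a point and the class is finite.

Let $d\ge1$ and write $x=(x',t)\in\mathbb R^{d-1}\times\mathbb R$. By Proposition 2, there is $B$ such that every set $\{t:h_\theta(x',t)=1\}$ has at most $B$ boundary points. List them in increasing order as $f_1(x',\theta),\dots,f_B(x',\theta)$, padding with $+\infty$. Put $f_0=-\infty$ and $f_{B+1}=+\infty$.

The function $h_\theta(x',\cdot)$ is constant on each interval $(f_j,f_{j+1})$. Let $o_j(x',\theta)$ be its value there, and let $e_j(x',\theta)$ be its value at $f_j$. Set these to zero if the interval is empty or the point is infinite. All these functions are definable. The value $h_\theta(x',t)$ is a fixed Boolean function of the bits
$$o_j(x',\theta),\qquad e_j(x',\theta),\qquad\mathbf 1[t>f_j(x',\theta)],\qquad\mathbf 1[t\ge f_j(x',\theta)].$$

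As $\theta$ varies, each bit of the first two kinds forms a definable class on $\mathbb R^{d-1}$. It is nameable by induction, and remains so on $\mathbb R^d$ by Lemma 14.

For a bit of either remaining kind, consider
$$g_{\theta,\theta'}(x')=\mathbf 1[f_j(x',\theta)\le f_j(x',\theta')].$$
Where $g_{\theta,\theta'}=1$, the bit for $\theta$ is at least the bit for $\theta'$. Elsewhere it is at most that bit. Thus (3) holds. The class $\{g_{\theta,\theta'}\}$ is definable on $\mathbb R^{d-1}$, so it is nameable in the same way. By Lemma 6, the bits of the last two kinds also form nameable classes. The Boolean closure in Lemma 14 completes the induction. $\square$

## A.4 Proof of Theorem 8

Let $\bar h$ and $P$ satisfy (1), and let $m^*$ name $\bar h$ under $P$. Put $r=V^2+\Gamma+n^{-1/2}$. Since $n_1\ge n/4$, the empirical measure $Q$ of a new task satisfies
$$\mathbf E\|P-Q\|_{\mathcal F}\le\mathbf E\,\mathrm{TV}(P,P_\mu)+\mathbf E\|P_\mu-Q\|_{\mathcal F}\le\Gamma+O(n^{-1/2}).$$
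Consequently,
$$\mathbf E\,d_{P_\mu}(h_\mu,m^*(Q))\le V^2+\Gamma+\mathbf E\,d_P(\bar h,m^*(Q))=O(r).$$

Given $\mu$, the sample $Z'$ is independent of $Q$. By Lemma 3, the excess transfer risk of $A_{m^*,\lambda}$ is $O(\lambda r+\ln n/(\lambda n))$. The value $\sqrt{\ln n/(rn)}$ lies in $[1/n,1]$, so some $\lambda^*\in\mathcal L$ is within a factor two of it. The excess transfer risk of $A_{m^*,\lambda^*}$ is then $O(\sqrt{r\ln n/n})$.

It remains to account for selection. Let $H=\ln|\mathcal N\times\mathcal L|\le n^{O(1)}$. Each $s(m,\lambda)/K$ is an average of $K$ independent Bernoulli variables whose mean is the transfer risk $\mathcal E(m,\lambda)=\mathbf ER_\mu(A_{m,\lambda}(Z))$. Hoeffding's lemma gives
$$\mathbf E\max_{m,\lambda}\big\{\mathcal E(m,\lambda)-s(m,\lambda)/K\big\}\le\sqrt{H/(2K)}.$$
The distribution in Step 3 minimizes the expected score minus $2/\epsilon$ times the entropy. Its expected score is thus at most $s(m^*,\lambda^*)+2H/\epsilon$. Combining these bounds,
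$$\mathbf E\,\mathcal E(\hat m,\hat\lambda)\le\mathcal E(m^*,\lambda^*)+\sqrt{\frac H{2K}}+\frac{2H}{\epsilon K}.\qquad\square$$

## A.5 Proof of Proposition 9

Replace the names in Algorithm 1 by the constant maps $Q\mapsto g$ for $g\in\mathcal H$, and minimize the score exactly. The vector of $K$ validation errors depends on $g$ only through its labels on the $Kn$ training features. There are thus at most $(Kn+1)^v|\mathcal L|$ such vectors. By symmetrization, selection adds $O(\sqrt{\ln(Kn)/K})$ to the expected risk.

By Lemma 3, the candidate $g=\bar h$ has excess transfer risk $O(\lambda V^2+\ln n/(\lambda n))$. Take $\lambda\in\mathcal L$ within a factor two of $\min\{1,V^{-1}\sqrt{\ln n/n}\}$. $\square$

# B Proof of Theorem 11

We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(\frac12+\gamma)\,\|\,\mathrm{Ber}(\frac12-\gamma))\le16\gamma^2$ for $|\gamma|\le1/4$.

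## B.1 Predictors that see only ranks

Put $b=n+1$ and $s=b\Gamma/4+\sqrt b$. Consider the following experiment.

- Draw $q$ uniformly from $\{\frac12-\frac\Gamma4,\frac12+\frac\Gamma4\}$.
- Draw $U_1,\dots,U_b$ independently, with density $2q$ on $(0,\frac12]$ and $2(1-q)$ on $(\frac12,1]$.
- Give $U_i$ a label with mean $\frac12-\gamma$ in the lower half and $\frac12+\gamma$ in the upper half.

A *rank predictor* sees the ranks of all $b$ points and the first $n$ labels. It tries to predict $\mathbf 1[U_b>\frac12]$, and may be randomized.

**Lemma 15.** *There are universal constants $c_1,c_2>0$, $C_1\ge1$ and $n_0$ such that the following holds for $n\ge n_0$ and $\gamma=1/(8\sqrt{C_1s})$. There is an event $E$, determined by the ranks, with $\Pr[E]\ge c_1s/b$, conditional on which every rank predictor errs with probability at least $c_2/2$.*

*Proof.* Let $B$ count the points in the lower half, and let $W=B-b/2$. The law of $W$ is symmetric. Since $q\in[\frac14,\frac34]$, the binomial moment formulas give
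$$\mathbf EW^2\ge(b\Gamma/4)^2+3b/16\ge3s^2/32,\qquad(\mathbf EW^4)^{1/4}\le s.$$
By the Paley–Zygmund and Chebyshev inequalities, there are universal constants $c_1\in(0,1/4]$, $c_2>0$ and $C_1\ge1$ such that each of the events
$$E_\pm=\{c_1s\le\pm W\le C_1s\}$$
has probability at least $c_2$.

By exchangeability, the rank vector is uniform and independent of $B$. Let $R$ be the rank of $U_b$, and set $E=\{|R-b/2|<c_1s\}$. We have $c_1s\le b/2$, and $c_1s\ge1$ for $n\ge n_0$. Hence $\Pr[E]\ge c_1s/b$.

Fix a rank vector in $E$. The target equals $\mathbf 1[R>B]$, so it is $0$ on $E_+$ and $1$ on $E_-$. Given $B$, the labels are independent. A value of $B$ from $E_+$ and one from $E_-$ give different means to at most $2C_1s$ labels. The two label distributions therefore have KL divergence at most $32C_1s\gamma^2=1/2$, and total variation distance at most $1/2$.

By convexity, the same total variation bound holds for the label distributions conditional on $E_+$ and on $E_-$. The two conditional error probabilities thus sum to at least $1/2$. Each event has probability at least $c_2$, which proves the claim. $\square$

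## B.2 Reduction to rank predictors

Set $a=Kn$, $\tau=c_2/8$ and $c_0=\min\{c_2/16,1/400\}$. Since $ab\le2Kn^2$, we have
$$\zeta:=ab\delta+\tau\le c_2/4.$$
Choose an even $t$ with $(a+b)^2/t\le c_1c_2s/(8b)$. Take $N$ from Lemma 10 with $p=2^{a+n}$, and take the threshold points $x_1,\dots,x_N$ from Proposition 2.

Each choice of the $a$ training labels and the $n$ new labels defines a private system.

- $Q_I$ is the law of $\mathcal M$ on the training data with features $(x_{I_1},\dots,x_{I_a})$.
- $v_J(A)$ is the probability that $A$, trained on features $(x_{J_1},\dots,x_{J_n})$, predicts $1$ at $x_{J_b}$.

Changing one coordinate of $I$ changes one record, so record-level privacy suffices. Let $T$ be the set given by Lemma 10.

Define $\rho$ as follows. A task draws $q$ as in Section B.1. Each of its examples draws a point $U$ and a label as there, and has feature $x_i$, where $i$ is the $\lceil tU\rceil$-th element of $T$. The threshold between the two halves of $T$ is realized in $\mathcal H$ and is Bayes optimal for every task. Each marginal is within total variation distance $\Gamma/4$ of the uniform one. Thus $\rho\in\mathcal P(0,\Gamma)$, and it is a single task if $\Gamma=0$.

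Draw the training data, the new dataset and a test point. Two of the $a+b$ features coincide with probability at most $(a+b)^2/t$. Otherwise their order agrees with that of the underlying points $U$. In that case, by Lemma 10, the conditional probability of predicting $1$ is within $\zeta$ of a number in $[0,1]$ determined by the labels and the two separate order types.

Consider the predictor that outputs $1$ with probability equal to this number. The order type and labels of the training data are independent of the new task, so this is a randomized rank predictor. By Lemma 15, the actual prediction differs from the Bayes prediction with probability at least
$$\Big(\frac{c_2}2-\zeta\Big)\Pr[E]-\frac{(a+b)^2}t\ge\frac{c_1c_2s}{8b}.$$
The excess risk is $2\gamma$ times this probability. Therefore
$$\Delta\mathcal E_n(\mathcal M;\rho)=\Omega\Big(\frac{\sqrt s}b\Big)=\Omega\Big(\sqrt{\frac{\Gamma+n^{-1/2}}n}\Big).\tag{4}$$

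## B.3 Dependence on $V$

If $V^2\le n^{-1/2}$, then (4) proves the theorem. Otherwise, take two threshold points $x_1,x_2$, on which $h_1=(1,1)$ and $h_2=(0,1)$. Every task puts mass $V^2$ on $x_1$ and the rest on $x_2$. The label at $x_2$ is $1$. The label at $x_1$ has mean $\frac12+\sigma\gamma'$, where $\gamma'=1/(8V\sqrt n)\le1/4$ and each task draws its own uniform sign $\sigma$. This environment lies in $\mathcal P(V,0)$.

The new task's sign is independent of the training data. The two possible laws of its dataset have KL divergence at most $16nV^2\gamma'^2=1/4$. Every base learner therefore misses the Bayes label at $x_1$ with probability at least $1/4$. Its excess risk is at least $2\gamma'V^2/4=V/(16\sqrt n)$. The larger of this bound and (4) proves the theorem. $\square$

# C Proof of Theorem 13

## C.1 The class

We use random Cayley graphs, as in [22].

**Lemma 16.** *For all $N\ge2$ and $\beta>0$, there are $k$ with $N2^{-k}\le\beta$ and lists $S_1,\dots,S_{N-1}$, each of $k^2$ vectors in $\mathbb F_2^k$, such that:*

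1. *Every nontrivial character has average at most $\beta$ in absolute value on each list.*
2. *Different ways of choosing one entry from each list give different sums.*

*Proof.* Choose all entries independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $2N2^ke^{-\beta^2k^2/2}$. The second fails with probability at most $k^{4N}2^{-k}$. Both tend to zero as $k\to\infty$. $\square$

The corresponding *network* has vertex set $[N]\times\mathbb F_2^k$, and the first coordinate of a vertex is its *layer*. A *path* is a set $\{(i,u_i):i\in[N]\}$ with $u_{i+1}-u_i\in S_i$ for all $i<N$.

Take the disjoint union of one network for each $N\ge2$ and each $\beta\in\{1,\frac12,\frac13,\dots\}$. Let $\mathcal H^*$ consist of the indicators of all paths.

By property 2, two paths that share two vertices agree on all layers between them. A shattered triple would have to lie on one path, and then no path contains its outer vertices without its middle one. Hence $\mathcal H^*$ has VC dimension at most two.

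In a fixed network, let $\omega=(u^0,u^1)$ be two independent random paths, each with a uniform start and independent uniform steps. They intersect with probability at most $N2^{-k}\le\beta$. Across the layers, the pair is a Markov chain with uniform marginals. Its transitions are convolutions whose nontrivial Fourier multipliers are at most $\beta$ in absolute value.

Suppose $f$ depends only on layers at most $i$, and $g$ only on layers greater than $i$. Conditioning on layers $i$ and $i+1$ gives
$$|\mathbf E_\omega[fg]-\mathbf E_\omega f\;\mathbf E_\omega g|\le\beta\|f\|_2\|g\|_2.\tag{5}$$

## C.2 The hard tasks

Set $a=Kn$, $b=n+1$, $\tau=1/200$ and $\gamma=1/(8\sqrt n)$. Since $c_0\le1/400$, we have $ab\delta+\tau\le2\tau$. Choose the remaining parameters in this order:

- $t\ge a+2b$ with $(a+b)^2/t\le\tau$.
- $N$ from Lemma 10, with $p=4^a(2^{b+n}+1)$.
- $\theta=\tau/N^a$.
- $\Lambda\ge1$ large, and then $\beta$ a small reciprocal of an integer, so that
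$$2N^a\theta^{-1/2}(\Lambda^{-1/2}+\beta)\le\tau,\qquad2N^a\Lambda\beta\le\tau.\tag{6}$$

We work in the $(N,\beta)$ network. For a set $T\subseteq[N]$ chosen below, the task $\mu_\omega$ draws a uniform layer $i\in T$ and a uniform bit $e$. Its feature is $(i,u^e_i)$, and its label has mean $\frac12+(2e-1)\gamma$. When the two paths are disjoint, the indicator of $u^1$ is Bayes optimal, and the excess risk is $2\gamma$ times the probability of mispredicting $e$.

A *training pattern* specifies the bits and labels of the $a$ training examples. A *test pattern* specifies the bits of the $b$ new points and the first $n$ labels.

Fix a training pattern. Let $q_I(A\mid\omega)$ be the density of the output of $\mathcal M$ when the training layers are $I\in[N]^a$. Only finitely many datasets occur, so these densities can be taken with respect to one measure $\nu$. Let $Q_I$ be the joint law of $(\omega,A)$. Privacy holds for each $\omega$, so it also holds for the measures $Q_I$. Define
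$$q_{\le i}=\sum_{I\in[i]^a}q_I,\qquad w_i(\omega,A)=\mathbf 1[q_{\le i}\ge\theta\,q_{\le N}].$$

We pair the measures $Q_I$ with the following families of functions.

- For each test pattern, $v_J(\omega,A)$ is the probability that $A$ mispredicts the last bit when the new points have layers $J$.
- One further family is $J\mapsto w_{J_1}$.

Over all training patterns this gives $p$ private systems. Let $T$ be given by Lemma 10, and note that it does not depend on $\omega$. Choose blocks $T_{\rm left}<T_{\rm mid}<T_{\rm right}$ in $T$, of sizes $b,a,b$.

## C.3 The output density is mostly bounded

Fix a training pattern, and let $I$ be any ordering of $T_{\rm mid}$.

**Lemma 17.** *There is a function $r(A)\ge0$, not depending on $\omega$, with $\int r\,d\nu\le2N^a$ and*
$$Q_I\big(q_I(A\mid\omega)>\Lambda r(A)\big)\le4\tau.$$

*Proof.* For $i'=\min T_{\rm right}$ we have $q_{\le i'}\ge q_I$. Hence
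$$Q_I(w_{i'}=0)\le Q_I(q_I<\theta q_{\le N})\le\theta\,\mathbf E_\omega\!\int q_{\le N}\,d\nu=\tau.$$
Apply Lemma 10 to the increasing orderings of $T_{\rm right}$ and $T_{\rm left}$. For $i=\min T_{\rm left}$, it gives $Q_I(w_i=0)\le3\tau$.

Write $f=q_I$ and $g=q_{\le i}$. Since $f\le q_{\le N}$, we have shown that
$$Q_I(f>g/\theta)\le3\tau.\tag{7}$$

Put $r(A)=\mathbf E_\omega[f+g]$, whose integral is at most $1+N^a\le2N^a$. Let $f'=f\,\mathbf 1[f>\Lambda r]$, so that $\mathbf E_\omega\sqrt{f'}\le\sqrt{r/\Lambda}$. For fixed $A$, the function $g$ depends only on layers at most $i$, and $f'$ only on later layers. By (5),
$$\mathbf E_\omega\big[f'\,\mathbf 1[f\le g/\theta]\big]\le\theta^{-1/2}\,\mathbf E_\omega\big[\sqrt{f'}\sqrt g\,\big]\le\theta^{-1/2}(\Lambda^{-1/2}+\beta)\,r.$$
Integrating over $A$ and using (6) gives $Q_I(f>\Lambda r,\ f\le g/\theta)\le\tau$. Adding (7) proves the lemma. $\square$

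## C.4 Completing the proof

Let $\bar v(\omega,A)$ be the average of $v_J(\omega,A)$ over uniform orderings $J$ of $T_{\rm right}$, and over test patterns drawn as in $\mu_\omega$. We claim that
$$\mathbf E_\omega\bar v(\omega,A)\ge1/4\quad\text{for every fixed }A.\tag{8}$$
Suppose first that the $n$ labels were fair coins. Exchanging the two paths and flipping all bits would preserve the joint law and everything that $A$ sees, while flipping the target. The error probability would thus be $1/2$. The true experiment has KL divergence at most $4n\gamma^2=1/16$ from this one, so its total variation distance is less than $1/4$. This proves (8).

Fix a training pattern and an ordering $I$ of $T_{\rm mid}$, and let $f''=q_I\,\mathbf 1[q_I\le\Lambda r]$. For fixed $A$, this function depends only on the layers in $T_{\rm mid}$, and $\bar v$ depends only on later layers. By (5) and (8),
$$\mathbf E_\omega[q_I\bar v]\ge\mathbf E_\omega[f''\bar v]\ge\tfrac14\mathbf E_\omega f''-\beta\Lambda r.$$
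Integrating over $A$, Lemma 17 and (6) give
$$Q_I[\bar v]\ge\tfrac14(1-4\tau)-\tau=\tfrac14-2\tau.$$

Now draw $\omega$, and draw all training and new examples from $\mu_\omega$. The $a+b$ layers are distinct except with probability at most $\tau$. Conditional on distinctness, the two order types are uniform and independent of each other, of the patterns, and of $\omega$.

Move the training layers to $T_{\rm mid}$ and the new layers to $T_{\rm right}$, preserving each order type. By Lemma 10, this changes the error probability by at most $2\tau$. Averaging the last display over training patterns and orderings, the overall probability of mispredicting the test bit is at least $\frac14-5\tau$.

The two paths intersect with probability at most $\beta\le\tau$. Hence some disjoint pair $\omega$ has error probability at least $\frac14-6\tau>\frac15$. On the single-task environment $\mu_\omega$, the excess transfer risk is at least $2\gamma/5=1/(20\sqrt n)$. $\square$
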